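# Online Empirical Risk Minimization without Hysteresis: The Critical Dimension of RSAGD Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract:** The RSAGD algorithm of Wang and Guo combines random search with gradient descent, and moves only if the empirical risk falls by a fixed threshold. The threshold makes the iterates converge, but only to an approximate minimizer. We ask whether it can be removed when the expected risk $L$ has several global minimizers. For smooth losses whose sampling noise separates the minimizers, we prove that the algorithm without threshold settles at one component of minimizers if and only if $(L-\min L)^{-2}$ is non-integrable near at most one component. With nondegenerate minimizers in $\mathbb R^d$, it therefore converges if and only if $d\ge5$. For i.i.d. data we further show that a regular vanishing threshold does not help when $d\le4$, and can destroy convergence when $d\ge 5$. Between two minimizers, the number of switches up to time $n$ has order $n^{3/10}$, $n^{1/6}$, $n^{1/14}$ and $\log n$ for $d=1,2,3,4$, and we find its exact limit in each case.

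**Key Words:** ERM, random search, gradient descent, hysteresis, critical dimension, local time

## 1 Introduction

An online learning algorithm should attain a small risk, and it should also settle on a hypothesis. These aims conflict when the expected risk has several global minimizers, because new observations keep changing which one looks best. Wang and Guo [1], following an idea from adaptive control [2], resolved the conflict by hysteresis. Their algorithm RSAGD accepts a random point or a gradient step only if it gains at least $\epsilon$, and it stops almost surely at a nearly optimal point. Their proof depends on $\epsilon$ being fixed and positive.

Several related algorithms have been analysed since. Dong and Tong [3] coupled gradient descent to a Langevin search through a threshold rule, and obtained complexity bounds when the global minimizer is unique. Zhou and Spall [4] proved almost sure convergence of noisy blind random search, assuming that a nearly minimal loss forces closeness to one minimizer. For several minimizers, Rubinstein and Simma [5] had earlier shown that exact empirical risk minimization (ERM) loses stability. The closest result that we know is that of Wang and Zhu [6] on simulated annealing for a deterministic objective. They gave an integral test for infinitely many crossings between two wells, and found a dimension threshold in an example.

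However, the crossings in [6] are driven by a temperature that the user chooses. Those of RSAGD are driven by the accumulated sampling error, and the works above do not decide whether they stop. We answer this question for the zero threshold (Theorem 3.1) and for vanishing thresholds (Theorem 3.2), and then count the crossings (Theorem 3.3). The number four arises as follows. At time $t$, the empirical depths of two wells differ by about $t^{-1/2}$. A uniform point is accurate enough to exploit this difference with probability about $t^{-d/4}$, which is summable exactly when $d>4$.

Sect. 2 gives the algorithm and the assumptions. Sect. 3 contains the results and their proofs. Sect. 4 works out examples, and Sect. 5 concludes.

## 2 Preliminaries

**Definition 2.1:** A stationary sequence $\{z_t,t\ge1\}$ is *strong $\phi$-mixing* (also called $\psi$-mixing) if there are $k_0$ and $\phi(k)\to0$ such that
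$$|P(A\cap B)-P(A)P(B)|\le\phi(k)P(A)P(B)$$
for all $n\ge 1$, $k\ge k_0$, $A\in\sigma\{z_s,s\le n\}$ and $B\in\sigma\{z_s,s\ge n+k\}$.

We assume throughout that the observations are strong $\phi$-mixing with $\sum_k\phi(k)<\infty$. This includes i.i.d. observations.

Let $D\subset\mathbb R^d$ be compact and convex, with volume $|D|>0$ and uniform distribution $\nu$. For a loss $\ell$, put
$$L(w)=E\ell(w,z_1),\qquad L_t(w)=\frac1t\sum_{s=1}^t\ell(w,z_s),\qquad L^*=\min_DL,\qquad g=L-L^*.$$
Let $\eta_t$ be i.i.d. with law $\nu$. The sequence $\{\eta_t\}$, the data and the initial point $w_0\in D$ are independent. For deterministic thresholds $\epsilon_t\ge0$, RSAGD is
$$w_t=\begin{cases}\eta_t&\text{if }L_t(\eta_t)\le u_t:=\min\{L_t(w_{t-1})-\epsilon_t,\ L_t(\tilde w_t)\},\\ \tilde w_t&\text{if }L_t(\tilde w_t)\le L_t(w_{t-1})-\epsilon_t\text{ and }L_t(\tilde w_t)<L_t(\eta_t),\\ w_{t-1}&\text{otherwise},\end{cases}\tag{1}$$
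where $\tilde w_t=\Pi_D\{w_{t-1}-\mu\nabla L_t(w_{t-1})\}$ and $\Pi_D$ is the projection on $D$. We call the first case a *random move* and the second a *gradient move*. The algorithm of [1] has $\epsilon_t\equiv\epsilon>0$. In all three cases,
$$L_t(w_t)\le\min\{L_t(w_{t-1}),\ L_t(\tilde w_t)+\epsilon_t,\ L_t(\eta_t)+\epsilon_t\}.\tag{2}$$

**Assumption 2.1:** The loss is measurable in $z$ and $C^3$ in $w$ on a neighbourhood of $D$, with derivatives of orders $0$ to $3$ bounded uniformly in $(w,z)$. Write $M=\sup|\ell|$ and $\beta=\sup\|\nabla^2\ell\|$, with $w$ ranging over $D$. The step size satisfies $0<\mu\le1/\beta$.

**Assumption 2.2:** The set $\Theta=\{g=0\}$ lies in the interior of $D$ and has finitely many connected components $\Theta_1,\dots,\Theta_m$, $m\ge2$, called *wells*. For some $c_0>0$, $|\nabla g|\ge c_0g$ near $\Theta$.

The last inequality holds if $L$ is convex near each minimizer. By the Łojasiewicz gradient inequality it also holds if $L$ is real analytic.

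Let $U_j$ be the closed $\rho$-neighbourhood of $\Theta_j$. We take $\rho$ so small that the $U_j$ are disjoint, lie in the interior of $D$, and satisfy the inequality above. Let $J_t$ be the index of the well nearest to $w_t$, with ties broken by the smaller index. A *switch* is a time $t$ with $J_t\ne J_{t-1}$.

**Definition 2.2:** The well $\Theta_j$ is *wide* if $\int_{U_j}g^{-2}\,d\nu=\infty$, and *narrow* otherwise. It is *nondegenerate* if it is a point $\theta_j$ with $H_j=\nabla^2L(\theta_j)$ positive definite.

By Lemma 3.1 below, $\sqrt t(L_t-L)$ converges in law to a continuous centred Gaussian field $G$. Our last assumption says that the noise can favour any well.

**Assumption 2.3:** For every $j$ and $\theta\in\Theta_j$, $P\big(G(\theta)<\min_{\Theta\setminus\Theta_j}G\big)>0$.

For i.i.d. data and two minimizers, this only says that $\ell(\theta_1,z_1)$ and $\ell(\theta_2,z_1)$ are not almost surely equal.

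We use three filtrations. Let $\mathcal G_t=\sigma\{w_0,z_s,\eta_s,s\le t\}$, let $\mathcal F_t=\mathcal G_{t-1}\vee\sigma\{z_t\}$, and let $\mathcal H_t=\mathcal G_t\vee\sigma\{z_s,s\ge1\}$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

We also use four standard martingale facts, for which see [7].

- *Conditional Borel–Cantelli lemma:* adapted events occur infinitely often a.s. exactly when the sum of their conditional probabilities given the past diverges.
- *Lévy's zero–one law:* $P(A|\mathcal G_n)\to1_A$ a.s. for $A\in\mathcal G_\infty$, for any filtration.
- *Strong law:* a square-integrable martingale with predictable variation $V_n$ is a.s. $o(V_n)+O(1)$.
- *Invariance principle:* a martingale with bounded increments of conditional variance $1$ converges to Brownian motion under diffusive scaling.

## 3 Main results

We first control the sampling error. Put
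$$e_t=\|L_t-L\|_{C^2(D)},\qquad r_t=t^{-1/2}+\sup_{s\ge t}e_s.$$

**Lemma 3.1:** Under Assumption 2.1, $P(r_t\ge x)\le Ce^{-ctx^2}$ for $x\ge0$, and $r_t=O(\sqrt{\log\log t/t})$ a.s. Moreover, $\sqrt t(L_t-L)$ converges in law in $C(D)$ to a centred Gaussian field.

*Proof.* We use Gordin's martingale approximation (see [7]). Let $f$ be bounded with $Ef(z_1)=0$. By mixing, $R_t=\sum_{k\ge1}E[f(z_{t+k})|z_1,\dots,z_t]$ is bounded by $C\|f\|_\infty$. Thus $\sum_{s\le t}f(z_s)+R_t$ is a martingale with increments bounded by $C\|f\|_\infty$. Azuma's maximal inequality gives
$$\Big\|\max_{t\le n}\Big|\sum_{s\le t}f(z_s)\Big|\Big\|_q\le C\sqrt{qn}\,\|f\|_\infty,\qquad q\ge1.$$

Apply this at each $w$ to the derivatives of $\ell-L$ of order at most $3$. The Sobolev embedding $W^{3,d+1}\subset C^2$ and Minkowski's integral inequality give $\|\max_{t\le n}te_t\|_q\le C\sqrt{qn}$ for $q\ge d+1$. Summing over dyadic blocks yields $\|r_t\|_q\le C\sqrt{q/t}$, which implies the tail bound. The almost sure bound follows from the Borel–Cantelli lemma along $t=2^k$ and the monotonicity of $r_t$.

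The central limit theorem holds for bounded stationary sequences with summable strong mixing coefficients [8, Theorem 18.5.4]. This gives the finite-dimensional Gaussian limits. Since $\sqrt t\,e_t$ is bounded in probability, the Arzelà–Ascoli theorem gives tightness. □

**Lemma 3.2:** Let Assumptions 2.1 and 2.2 hold. If $\epsilon_t\to0$, then a.s. $g(w_t)\to0$ and every sufficiently late switch is a random move. If $\epsilon_t\equiv0$, then a.s. $g(w_t)\le Cr_{\lfloor t/2\rfloor}$ for all large $t$.

*Proof.* Let $h_t=L_t(w_t)-L^*$, so that $|h_t-g(w_t)|\le e_t$. Since $|L_t-L_{t-1}|\le2M/t$, (2) gives $h_t\le h_{t-1}+2M/t$. If $g(w_{t-1})$ and $e_t$ are small, then $w_{t-1}$ and $\tilde w_t$ lie in the same $U_j$ and the projection is inactive. The descent lemma and (2) then give
$$h_t\le h_{t-1}+\frac{2M}t+\epsilon_t-\frac\mu2\big(c_0g(w_{t-1})-e_t\big)_+^2.\tag{3}$$

Fix a small $\delta>0$ and let $t$ be large. If $h_{t-1}<\delta$, then $h_t<2\delta$. If $h_{t-1}\in[\delta,2\delta]$, then $h_t<h_{t-1}$ by (3). Also $g(\eta_t)<\delta$ infinitely often, and at such large times $h_t<2\delta$ by (2). Hence $h_t\le2\delta$ eventually, and the first assertion follows.

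Now let $\epsilon_t\equiv0$ and let $n=\lfloor t/2\rfloor$ be large. For $s>n$ we have $1/s\le r_n^2$. So by (3) there is a constant $C_1$ such that $h_{s-1}\ge C_1r_n$ implies $h_s\le h_{s-1}-ch_{s-1}^2$. If $h_s>C_1r_n$ throughout $[n,t]$, then $1/h_s$ grows by at least $c$ at each step. This gives $h_t\le1/(cn)<C_1r_n$, a contradiction. Once $h_s\le C_1r_n$, the sequence never again exceeds $C_1r_n+2M/n$. Therefore $g(w_t)\le Cr_n$. □

With these lemmas we obtain the integral test.

**Theorem 3.1:** Let Assumptions 2.1–2.3 hold and $\epsilon_t\equiv0$. Then, almost surely:

(i) there are only finitely many switches into each narrow well;

(ii) $J_t=j$ infinitely often for each wide well $\Theta_j$.

Thus $J_t$ is eventually constant if and only if at most one well is wide. If exactly one well is wide, the algorithm ends there.

Part (i) does not need Assumption 2.3, and part (ii) holds whenever $\epsilon_t=O(t^{-1/2})$.

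*Proof.* **Step 1: narrow wells.** By Lemma 3.2, a late switch into $\Theta_j$ requires $\eta_t\in U_j$ and $g(\eta_t)\le Cr_{\lfloor t/2\rfloor}$. Since $\eta_t$ is independent of the data, the probabilities of these events sum to at most
$$C\int_{U_j}\sum_{t\ge2}e^{-ctg^2}\,d\nu\le C\int_{U_j}g^{-2}\,d\nu.\tag{4}$$
The Borel–Cantelli lemma proves (i).

**Step 2: the data favour a wide well often enough.** Let $\Theta_j$ be wide and $\epsilon_t\le At^{-1/2}$. By compactness there is $\theta\in\Theta_j$ such that $g^{-2}$ has infinite integral over every ball $B(\theta,\delta)$. Hence
$$\sum_t\nu\{w\in B(\theta,\delta):g(w)\le t^{-1/2}\}=\int_{B(\theta,\delta)}\lfloor g^{-2}\rfloor\,d\nu=\infty.$$
Choose $\delta_t\downarrow0$ so slowly that the sets $B_t=\{w\in B(\theta,\delta_t):g(w)\le t^{-1/2}\}$ satisfy $\sum_t\nu(B_t)=\infty$. Define
$$A_{t,k}=\Big\{\sqrt t\Big(\min_{\Theta\setminus\Theta_j}L_t-L_t(\theta)\Big)>A+1+\frac1k,\quad\sqrt t\,e_t<k\Big\}.$$
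We claim that, almost surely,
$$\sum_t\nu(B_t)1_{A_{t,k}}=\infty\quad\text{for some integer }k.\tag{5}$$

The support of a centred Gaussian measure is a linear subspace. So Assumption 2.3 implies $P(\min_{\Theta\setminus\Theta_j}G-G(\theta)>A+2)>0$. By Lemma 3.1, $\liminf_tP(A_{t,k})>0$ for large $k$. The ratios
$$\sum_{t\le n}\nu(B_t)1_{A_{t,k}}\Big/\sum_{t\le n}\nu(B_t)$$
lie in $[0,1]$, and their means have positive lower limit. They cannot tend to zero a.s., so (5) has positive probability.

Deleting finitely many summands from $L_t$ changes it by $O(1/t)$ in $C^2(D)$. For large $t$, this change is absorbed by replacing $k$ with $k+1$. Hence (5) is a tail event of the data. By Definition 2.1, a tail event is independent of every $\sigma\{z_s,s\le n\}$, so it has probability $0$ or $1$. This proves the claim.

**Step 3: the search uses these opportunities.** Condition on the data and take $k$ as in (5). By the second Borel–Cantelli lemma, there are infinitely many $t$ at which $A_{t,k}$ holds and $\eta_t\in B_t$. At these times,
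$$L_t(\eta_t)\le L_t(\theta)+g(\eta_t)+e_t\delta_t\le L_t(\theta)+(1+o(1))t^{-1/2}.$$
Suppose $J_{t-1}\ne j$. Each $w\in\{w_{t-1},\tilde w_t\}$ is then within $o(1)$ of some $\theta'\in\Theta\setminus\Theta_j$. Since $g(w)\ge0$,
$$L_t(w)\ge L_t(\theta')-e_t|w-\theta'|\ge L_t(\theta)+(A+1+1/k-o(1))t^{-1/2}.$$
So for large such $t$, $\eta_t$ is accepted and $J_t=j$. This proves (ii). □

Since $|w|^{-4}$ is integrable at the origin exactly when $d\ge5$, we obtain the critical dimension.

**Corollary 3.1:** In Theorem 3.1, let all wells be nondegenerate. If $d\ge5$, then $w_t$ converges a.s. to an exact global minimizer. If $d\le4$, then a.s. every global minimizer is a limit point of $w_t$.

**Remark 1:** Suppose that $\eta_t$ is offered only at times in a deterministic infinite set $\mathcal T$. Lemma 3.2 still holds, and the sum in (4) runs over $\mathcal T$. For nondegenerate wells it is at most $C\sum_{t\in\mathcal T}t^{-d/4}$. Thus $\epsilon_t\equiv0$ and $\mathcal T=\{k^5\}$ give convergence to an exact minimizer in every dimension.

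For the rest of this section all wells are nondegenerate. We take $\rho$ so small that $\nabla^2L\succeq2c_1I$ on each $U_j$, for some $c_1>0$. For $w\in U_j$, write
$$L_t^j=\min_{U_j}L_t,\qquad\gamma_t(w)=L_t(w)-L_t^j,$$
and put
$$p=\frac d2,\qquad\kappa_j=\frac{(2\pi)^p}{\Gamma(1+p)\,|D|\sqrt{\det H_j}}.$$

**Lemma 3.3:** Under Assumptions 2.1 and 2.2, the following hold a.s. for all $j$, all $w\in U_j$, and all $t$ beyond a time that depends only on the data.

(a) $0\le L_t(\theta_j)-L_t^j\le Ce_t^2$ and $|\sqrt{\gamma_t(w)}-\sqrt{g(w)}|\le Ce_t$.

(b) The point $w^+=w-\mu\nabla L_t(w)$ lies in $U_j$, and $(1-2\mu\beta)\gamma_t(w)\le\gamma_t(w^+)\le(1-c)\gamma_t(w)$.

(c) The volume $V_{j,t}(x)=\nu\{w\in U_j:\gamma_t(w)\le x\}$ satisfies $cx_+^p\le V_{j,t}(x)\le Cx_+^p$ for $x\le2M$. Also $V_{j,t}(x)/x^p\to\kappa_j$ as $x\downarrow0$ and $t\to\infty$.

*Proof.* Once $e_t$ is small, $c_1I\preceq\nabla^2L_t\preceq\beta I$ on $U_j$. Since $|\nabla L_t(\theta_j)|\le e_t$, the minimizer of $L_t$ on $U_j$ is within $e_t/c_1$ of $\theta_j$. This gives the first bound in (a). Hence $\gamma_t(w)=g(w)+O(e_t\sqrt{g(w)}+e_t^2)$, which gives the second.

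For $0<s\le1/\beta$,
$$|w-s\nabla L_t(w)-\theta_j|\le(1-sc_1)\rho+se_t\le\rho.$$
Strong convexity and the descent lemma with $s=1/\beta$ give $2c_1\gamma_t\le|\nabla L_t|^2\le2\beta\gamma_t$. The step $\mu$ lowers $L_t$ by between $\frac\mu2|\nabla L_t|^2$ and $\mu|\nabla L_t|^2$. This proves (b).

For $x>0$, the set in (c) lies between the balls of radii $\min\{\rho/2,\sqrt{2x/\beta}\}$ and $\sqrt{2x/c_1}$ about the minimizer of $L_t$. On this set $\nabla^2L_t\to H_j$ uniformly in the stated limit. The volume formula for an ellipsoid finishes the proof. □

Given $\mathcal F_t$, the probability of a random move into $U_j$ is
$$\pi_t^j=V_{j,t}(u_t-L_t^j).$$
Put $\bar L_t=\max_jL_t^j$ and $a_t=(L_t(w_t)-\bar L_t)_+$. Suppose $\epsilon_t\to0$, let $t$ be large, and let $i=J_{t-1}$. Lemma 3.3(b) and (2) give
$$u_t-\bar L_t\le L_t(\tilde w_t)-\bar L_t\le(1-c)\Big(a_{t-1}+\frac{4M}t\Big)-c(\bar L_t-L_t^i),\tag{6}$$
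$$a_t\le(1-c)\Big(a_{t-1}+\frac{4M}t\Big)+\epsilon_t.\tag{7}$$

One might expect a threshold that vanishes more slowly than the noise to restore convergence. It does not. Such a threshold halts gradient descent above the bottom of its well, where a random point from another well can beat it.

**Theorem 3.2:** Let the data be i.i.d., let Assumptions 2.1–2.3 hold with nondegenerate wells, and let $\mu\beta\le1/8$. Suppose that $\epsilon_t$ is nonincreasing, $\epsilon_t\log\log t\to0$, and $\sqrt t\,\epsilon_t$ is eventually monotone.

(i) If $d\ge5$ and $\sum_t\epsilon_t^{d/2}<\infty$, then $w_t$ converges a.s. to a global minimizer.

(ii) Otherwise, $w_t$ fails to converge a.s. on the event that no iterate lies exactly in $\Theta$.

*Proof.* **Step 1: convergence.** In case (i), the sequences $\epsilon_t$, $1/t$ and $e_t$ have summable $p$-th powers, because $p>2$. By (7), so does $a_t$. By (6), $u_t-L_t^j\le a_{t-1}+4M/t+2e_t$. Hence $\sum_t\pi_t^j<\infty$ for every $j$. There are thus finitely many random moves, and Lemma 3.2 gives (i).

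**Step 2: gradient moves stop early.** Consider case (ii). If $\sqrt t\,\epsilon_t$ is bounded, then $d\le4$ and Theorem 3.1(ii) applies. We may therefore assume that $\epsilon_t\ge t^{-1/2}$ for large $t$.

Suppose that a gradient move occurs in $U_i$ at a large time $s$. Lemma 3.3(b) gives $\gamma_s(w_s)\ge\frac34\gamma_s(w_{s-1})$, so
$$\gamma_s(w_s)\ge3\big(\gamma_s(w_{s-1})-\gamma_s(w_s)\big)\ge3\epsilon_s.$$
Since $r_s=o(\sqrt{\epsilon_s})$, Lemma 3.3(a) yields
$$\gamma_t(w_s)\ge2\epsilon_s\ge2\epsilon_t\qquad\text{for all }t\ge s.\tag{8}$$

Fix $i\ne j$. Let $E$ be the event that $w_t\in U_i$ for all large $t$ and $g(w_t)>0$ for all $t$. It suffices to show that $P(E)=0$.

**Step 3: the case $d\ge5$.** On $E$ we have $\sum_t\pi_t^j<\infty$. Since $|L_t^i-L_t^j|\le2e_t$, Lemma 3.3(c) gives $\pi_t^i\le C(\pi_t^j+e_t^p)$. Hence $\sum_t\pi_t^i<\infty$ too, and there are finitely many random moves.

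There are infinitely many moves in all, because $0<g(w_t)\to0$. So for large $t$ the latest move was a late gradient move, and (8) gives $\gamma_t(w_{t-1})\ge2\epsilon_t$. Then $u_t-L_t^i\ge\epsilon_t$, and $\sum_t\pi_t^i=\infty$ because $\sum_t\epsilon_t^p=\infty$. This is a contradiction.

**Step 4: the case $d\le4$.** The process $S_t=t(L_t(\theta_i)-L_t(\theta_j))$ is a centred random walk with bounded steps of variance $\sigma^2>0$. Put
$$A_n=\{S_t\ge8\sqrt n\text{ for }n\le t\le2n\},\qquad\tau_N=\min\{t>N:\epsilon_t\le g(w_N)+t^{-1/2}\}.$$
If $g(w_N)=0$, set $\tau_N=N+1$ instead. Then $\tau_N$ is finite and $\mathcal G_N$-measurable.

We first show that $A_{\tau_N}$ occurs infinitely often. Let $B=9+2\sigma$. By the central limit theorem and the boundedness of the steps,
$$P(S_n-S_N\ge B\sqrt{n-N}-C)\ge c\qquad\text{for all }n>N.$$
By Kolmogorov's inequality, $\min_{n\le t\le2n}(S_t-S_n)\ge-2\sigma\sqrt n$ with probability at least $3/4$. Hence $P(A_{\tau_N}|\mathcal G_N)\ge c$ when $N$ is large and $S_N\ge B\sqrt N$. The latter happens infinitely often a.s. Lévy's zero–one law, applied to each union $\bigcup_{N\ge N_0}A_{\tau_N}$, proves the claim.

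Now condition on $\mathcal H_N$ and write $\tau=\tau_N$. Suppose that $w_N\in U_i$, $g(w_N)>0$, $A_\tau$ holds, and $N$ is large (depending only on the data). Until the next random move the path is $\mathcal H_N$-measurable, and we estimate $\pi_t^i$ and $\pi_t^j$ along it. Note that $r_t\sqrt{\epsilon_t}+r_t^2=o(t^{-1/2})$.

For $N<t<\tau$, Lemma 3.3(a) gives $\gamma_t(w_N)<g(w_N)+t^{-1/2}<\epsilon_t$. So $\pi_t^i=0$ and there is no gradient move.

For $\tau\le t\le2\tau$, we have $\gamma_t(w_{t-1})\ge\epsilon_t-2\tau^{-1/2}$. Before the first gradient move, this follows from $g(w_N)\ge\epsilon_\tau-\tau^{-1/2}$ and Lemma 3.3(a). Afterwards it follows from (8). Thus $u_t-L_t^i\ge-2\tau^{-1/2}$. On $A_\tau$ we also have $L_t^i-L_t^j\ge3\tau^{-1/2}$. Therefore
$$u_t-L_t^j\ge\max\{\tau^{-1/2},\,u_t-L_t^i\}.$$
Since $p\le2$, this gives $\pi_t^j\ge c\max\{1/\tau,\pi_t^i\}$.

The next random move therefore occurs by time $2\tau$ with probability at least $1-e^{-c}$. Given any such time of occurrence, it leaves $U_i$ with probability at least $c/(1+c)$. So on $E$,
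$$P(w_t\notin U_i\text{ for some }t>N\,|\,\mathcal H_N)\ge c$$
for infinitely many $N$. Lévy's zero–one law, applied to the events $\{w_t\in U_i\text{ for all }t\ge N_0\}$, gives $P(E)=0$. □

**Remark 2:** The proviso in (ii) holds with probability one if $w_0$ has a density and the projection is never active. Indeed, given the data, $w_t$ is then one of finitely many bi-Lipschitz images of $w_0,\eta_1,\dots,\eta_t$.

Finally we count the switches between two wells. Define
$$\sigma^2=\operatorname{Var}\big(\ell(\theta_1,z_1)-\ell(\theta_2,z_1)\big),\qquad\lambda_j=\kappa_j\sigma^p,\qquad\omega_j=\sqrt{1+8\lambda_j},$$
and let $\alpha=d/(d+4)$ and $\chi=2/(d+4)$. Put
$$b_j=\frac{\Gamma(1+\chi)}{\Gamma(1-\chi)\,(2\lambda_j\chi^2)^\chi}\quad(d\le3),\qquad b_j=\frac{\Gamma\big(\frac14-\frac1{4\omega_j}\big)}{\sqrt{2\omega_j}\;\Gamma\big(\frac34-\frac1{4\omega_j}\big)}\quad(d=4).\tag{9}$$
Let $\Lambda(s)$ be the local time at zero of a standard Brownian motion $\mathsf B$, normalized so that $|\mathsf B|-\Lambda$ is a martingale.

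**Theorem 3.3:** Let the data be i.i.d. and let Assumptions 2.1 and 2.2 hold with exactly two wells, both nondegenerate. Let $\sigma>0$ and $\epsilon_t\equiv0$, and let $N_n$ be the number of switches up to time $n$. For $d\le3$,
$$\frac{N_n}{n^{(4-d)/(2d+8)}}\longrightarrow\frac1{b_1+b_2}\int_0^1s^{-\alpha}\,d\Lambda(s)\quad\text{in law}.\tag{10}$$
For $d=4$,
$$\frac{N_n}{\log n}\longrightarrow\frac1{\sqrt{2\pi}\,(b_1+b_2)}\quad\text{a.s.}\tag{11}$$

*Proof.* The argument is modelled on the derivation of Lévy's downcrossing theorem from Tanaka's formula [9, Ch. VI]. Here the crossing levels are replaced by a random switching rule. Put
$$\xi_t=\frac{\ell(\theta_1,z_t)-\ell(\theta_2,z_t)}\sigma,\qquad W_t=\sum_{s\le t}\xi_s,\qquad x_t=t^{-\alpha}W_t,\qquad y_t=t^{-\alpha}W_{t-1},$$
and $\psi_t=t^{-2\alpha}e^{-|y_t|}$. With $\operatorname{sgn}0=1$, define the discrete local time and its weighted sum by
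$$Y_t=\sum_{s\le t}\operatorname{sgn}(W_{s-1})\xi_s,\qquad\Lambda_t=|W_t|-Y_t,\qquad T_n=\sum_{t\le n}t^{-\alpha}(\Lambda_t-\Lambda_{t-1}).$$

**Step 1: the switching probability.** Let $I_t=1\{J_t\ne J_{t-1}\}$ and $q_t=E[I_t|\mathcal F_t]$. Set $Q(x,1)=\lambda_2x_+^p$ and $Q(x,2)=\lambda_1(-x)_+^p$. We claim that
$$q_t=t^{-2\alpha}Q(x_t,J_{t-1})+o(q_t+\psi_t)\quad\text{a.s.}\tag{12}$$

By symmetry, suppose $J_{t-1}=1$. For large $t$ we have $q_t=V_{2,t}(u_t-L_t^2)$ and $u_t\ge L_t^1$. By Lemmas 3.1 and 3.3(a),
$$\Delta_t:=L_t^1-L_t^2=\sigma t^{\alpha-1}(x_t+o(1)).$$
By (7), $a_t=O(1/t)$. Hence (6) gives
$$\Delta_t\le u_t-L_t^2\le(\Delta_t)_+-c(-\Delta_t)_++O(1/t).$$
Apply Lemma 3.3(c), noting that $\Delta_t\to0$ and $(1-\alpha)p=2\alpha$. There are three cases.

- If $x_t\ge1$, then $q_t=(1+o(1))t^{-2\alpha}Q(x_t,1)$.
- If $x_t\le-1$, then $q_t=Q(x_t,1)=0$ for large $t$.
- If $|x_t|<1$, then $q_t=t^{-2\alpha}(Q(x_t,1)+o(1))$.

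This proves (12).

**Step 2: a test function.** Let $\iota=1$ if $d=4$ and $\iota=0$ otherwise, and put $\mathcal Af=\frac12(f''-\iota xf')$. Let $f_j$ be the solution of $\mathcal Af=\lambda_jx^pf$ on $[0,\infty)$ that has $f_j(0)=1$ and is a multiple of
$$\sqrt x\,K_\chi\big(2\chi\sqrt{2\lambda_j}\,x^{1/(2\chi)}\big)\quad(d\le3),\qquad e^{x^2/4}\,\mathcal D_{(1-\omega_j)/(2\omega_j)}(\sqrt{\omega_j}\,x)\quad(d=4).$$
Here $K_\chi$ is the modified Bessel function and $\mathcal D_v$ is the parabolic cylinder function [10, Chs. 10 and 12]. Both solutions and their derivatives decay faster than exponentially, since $1/(2\chi)>1$ and $\omega_j>1$. At the origin,
$$2K_\chi(z)=\Gamma(\chi)(z/2)^{-\chi}+\Gamma(-\chi)(z/2)^\chi+O(z^{2-\chi}),\qquad\frac{\mathcal D_v'(0)}{\mathcal D_v(0)}=-\frac{\sqrt2\,\Gamma(\frac{1-v}2)}{\Gamma(-\frac v2)}.$$
These formulas give $f_j'(0)=-1/b_j$. Define the bounded function
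$$\Phi(x,1)=b_2\big(1-f_2(x_+)\big),\qquad\Phi(x,2)=b_1\big(1-f_1((-x)_+)\big).$$

Since $b_jf_j'(0)=-1$ and $f_j''(0)=0$, the function $F(x,i)=\Phi(x,i)-|x|/2$ is $C^2$ in $x$. We interpret $\Phi'$ as $F'+\frac12\operatorname{sgn}$ and $\Phi''$ as $F''$. Then $\Phi'$, $\Phi''$, $x\Phi'$ and $x^2\Phi''$ are all $O(e^{-|x|})$. Because $p\ge1/2$, a bounded shift $h$ of $x$ changes $\Phi''$ and $x\Phi'$ by $O(|h|^{1/2}e^{-|x|})$. For $\{i,j\}=\{1,2\}$, the differential equation gives
$$\mathcal A\Phi(x,i)+Q(x,i)\big[\Phi(x,j)-\Phi(x,i)+b_j\big]=0.\tag{13}$$

**Step 3: switches are proportional to local time.** Put
$$Z_n=\Phi(x_n,J_n)+\sum_{t\le n}b_{J_t}I_t.$$
Switches alternate in direction, so $Z_n=\frac12(b_1+b_2)N_n+O(1)$. Let $i=J_{t-1}$ and let $j$ be the other index. Then
$$Z_t-Z_{t-1}=\Phi(x_t,i)-\Phi(x_{t-1},i)+I_tR_t,\qquad R_t=\Phi(x_t,j)-\Phi(x_t,i)+b_j,$$
where $R_t$ is bounded and $\mathcal F_t$-measurable.

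We expand around $y_t$. Since $x_{t-1}=y_t(1+\alpha/t+O(t^{-2}))$ has the sign of $y_t$,
$$\Phi(y_t,i)-\Phi(x_{t-1},i)=-\frac\alpha t\,y_t\Phi'(y_t,i)+O(t^{-2}).$$
For $d\le3$, the main term here is $o(\psi_t)$. For $d=4$, it is the first-order part of $t^{-2\alpha}\mathcal A\Phi(y_t,i)$. Taylor's formula for $F$ gives
$$\Phi(x_t,i)-\Phi(y_t,i)=\tfrac12t^{-\alpha}(\Lambda_t-\Lambda_{t-1})+\tfrac12t^{-2\alpha}\Phi''(y_t,i)+\zeta_t+o(\psi_t),$$
where
$$\zeta_t=t^{-\alpha}\Phi'(y_t,i)\xi_t+\tfrac12t^{-2\alpha}\Phi''(y_t,i)(\xi_t^2-1).$$
By (12), (13) and the shift estimate in Step 2,
$$q_tR_t=-t^{-2\alpha}\mathcal A\Phi(y_t,i)+o(q_t+\psi_t).$$
When we add these identities, the terms in $\mathcal A\Phi$ cancel:
$$Z_t-Z_{t-1}=\tfrac12t^{-\alpha}(\Lambda_t-\Lambda_{t-1})+\zeta_t+(I_t-q_t)R_t+o(q_t+\psi_t)+O(t^{-2}).$$

Given $\mathcal G_{t-1}$, the term $\zeta_t$ has mean zero and variance $O(\psi_t)$. Given $\mathcal F_t$, the terms $(I_t-q_t)R_t$ and $I_t-q_t$ have mean zero and variance $O(q_t)$. The martingale strong law gives first $N_n=(1+o(1))\sum_{t\le n}q_t+O(1)$, and then
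$$(b_1+b_2+o(1))N_n=T_n+o\Big(\sum_{t\le n}\psi_t\Big)+O(1)\quad\text{a.s.}\tag{14}$$

**Step 4: the case $d\le3$.** By the Berry–Esseen bound, $y_t$ falls in any given unit interval with probability at most $Ct^{\alpha-1/2}$. Hence $E\sum_{t\le n}\psi_t\le Cn^{1/2-\alpha}$, and the error in (14) is $o(n^{1/2-\alpha})$ in probability.

The sequence $\Lambda_t$ is nondecreasing, is at least $-Y_t$, and increases only when $|W_t|\le\|\xi_1\|_\infty$. Thus $\Lambda_t=\max_{s\le t}(-Y_s)+O(1)$. The invariance principle applies to $Y_t$. By Lévy's identity, the running maximum of Brownian motion has the law of $\Lambda(\cdot)$ [9, Ch. VI]. So $n^{-1/2}\Lambda_{\lfloor n\cdot\rfloor}$ converges in law to $\Lambda(\cdot)$ on $[0,1]$. Summation by parts gives
$$\frac{T_n}{n^{1/2-\alpha}}=\frac{\Lambda_n}{\sqrt n}+\alpha\int_{1/n}^1s^{-\alpha-1}\frac{\Lambda_{\lfloor ns\rfloor}}{\sqrt n}\,ds.$$
Since $E\Lambda_t\le\sqrt t$, the part of the integral over $s\le\delta$ has mean at most $C\delta^{1/2-\alpha}$, uniformly in $n$. The right side therefore converges in law to
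$$\Lambda(1)+\alpha\int_0^1s^{-\alpha-1}\Lambda(s)\,ds=\int_0^1s^{-\alpha}\,d\Lambda(s).$$
As $1/2-\alpha=(4-d)/(2d+8)$, this proves (10).

**Step 5: the case $d=4$.** Now $\alpha=1/2$ and $\sum_{t\le n}\psi_t\le1+\log n$. Summation by parts gives
$$T_n=|x_n|+\sum_{t<n}\big(t^{-1/2}-(t+1)^{-1/2}\big)|W_t|-\sum_{t\le n}t^{-1/2}(Y_t-Y_{t-1}).$$
Put $X_n=\sum_{t\le n}|x_t|/t$. The law of the iterated logarithm and the martingale strong law give $T_n=X_n/2+o(\log n)$ a.s.

We have $E|x_t|\to\sqrt{2/\pi}$. For $s\le t$, the variable $|W_t-W_s|/\sqrt t$ is independent of $x_s$ and differs from $|x_t|$ by at most $\sqrt{s/t}$ in $L^2$ norm. Hence $|\operatorname{Cov}(|x_s|,|x_t|)|\le\sqrt{s/t}$, and $\operatorname{Var}X_n=O(\log n)$. Chebyshev's inequality along $n=\lfloor e^{k^2}\rfloor$ and the monotonicity of $X_n$ give $X_n/\log n\to\sqrt{2/\pi}$ a.s. With (14), this proves (11). □

**Remark 3:** By Lévy's downcrossing theorem, Brownian motion crosses a narrow band about $\Lambda/(\text{width})$ times. So for $d\le3$, formula (10) says that the algorithm switches as often as $W_t$ would cross a band of width $(b_1+b_2)t^{\alpha}$. In this sense the slowness of random search supplies its own hysteresis, of order $t^{-4/(d+4)}$ on the scale of the empirical risk.

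## 4 Examples

The statements in this section are derived from the theorems, not from numerical experiments.

**Example 4.1:** Let $z_t=\pm1$ be fair coin tosses and $D=[-2,2]^d$. For $w=(v_1,\dots,v_d)$, take
$$\ell(w,z)=\frac18(v_1^2-1)^2+\frac12\sum_{k\ge2}v_k^2+\frac12zv_1.$$
Let $w_0$ be uniform on $D$ and $\mu\le1/44$. The minimizers are $(\pm1,0,\dots,0)$, with $H_j=I$, $\sigma=1$ and $\beta=11/2$. The projection is never active.

With zero threshold and $d=4$, we have $\lambda_j=\pi^2/128$ and $b_j\approx7.10$. So $N_n/\log n$ tends a.s. to about $0.028$. The iterates do not converge, although a simulation would be unlikely to reveal it.

For $d=5$, the algorithm converges with zero threshold. By [1], it also converges with any fixed positive threshold. With $\epsilon_t=t^{-a}$ and $a>0$, it converges if and only if $a>2/5$.

**Example 4.2:** Suppose that $g$ is comparable to $\sum_kv_k^{2n_k}$ in coordinates centred at a minimizer. Then $\nu\{g\le x\}$ is locally of order $x^{\sum_k1/(2n_k)}$, so the well is wide exactly when $\sum_k1/n_k\le4$.

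In dimension five, a nondegenerate well is narrow, while a well with three quadratic and two quartic directions is wide. If these are the only wells and Theorem 3.1 applies, the algorithm converges to the flatter one a.s. from every starting point. Similarly, a smooth manifold of minimizers with positive definite normal Hessian is wide exactly when its codimension is at most four.

## 5 Conclusion

Whether RSAGD can do without its threshold is decided by the integrability of $(L-L^*)^{-2}$. For nondegenerate minimizers, the threshold is unnecessary above dimension four. In dimensions up to four, a regular vanishing threshold does not restore convergence, but sparser random search does. For two such minimizers and i.i.d. data, we also found the exact asymptotics of the number of switches.

Two cases remain open. One is the switching law for degenerate wells or dependent data. The other is the behaviour of wide wells related by an exact symmetry of the sample loss, where Assumption 2.3 fails.

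## References

[1] X. Wang, L. Guo, A new convergent algorithm for online empirical risk minimization, *Proceedings of the 36th Chinese Control Conference*, Dalian, 2017.

[2] L. Guo, Self-convergence of weighted least-squares with applications to stochastic adaptive control, *IEEE Transactions on Automatic Control*, 41(1):79-89, 1996.

[3] J. Dong, X.T. Tong, Replica exchange for non-convex optimization, *Journal of Machine Learning Research*, 22, 2021.

[4] Z. Zhou, J.C. Spall, Blind random search with noisy measurements: almost sure convergence and convergence rates, arXiv:2610.33302, 2026.

[5] B.I.P. Rubinstein, A. Simma, On the stability of empirical risk minimization in the presence of multiple risk minimizers, *IEEE Transactions on Information Theory*, 58:4160-4163, 2012.

[6] Y. Wang, L. Zhu, Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing, arXiv:2612.04186, 2026.

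[7] P. Hall, C.C. Heyde, *Martingale Limit Theory and Its Application*, New York: Academic Press, 1980.

[8] I.A. Ibragimov, Yu.V. Linnik, *Independent and Stationary Sequences of Random Variables*, Groningen: Wolters-Noordhoff, 1971.

[9] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion (3rd ed.)*, Berlin: Springer, 1999.

[10] F.W.J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
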